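# An Approximation Scheme for Dense Fragile Instances of Quantum Minimum Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a sum of positive semidefinite terms of norm at most 1, one for each set of $k$ out of $n$ particles with $d$ levels, where $k$ and $d$ are fixed. Suppose that every particle lies in $\Omega(n^{k-1})$ uniformly *fragile* terms, as in dense instances of Nearest Codeword. For every fixed $\varepsilon>0$ we give a randomized classical algorithm that finds a state of energy at most $(1+\varepsilon)\,\mathrm{opt}+\zeta$, in time polynomial in the input size and $1/\zeta$. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we also determine which finite constraint languages have such a scheme on dense instances, when weights and one-particle unitaries are allowed.

## 1 Introduction

A quantum constraint is a positive semidefinite operator acting on a few particles, and the states in its kernel satisfy it. The problem QUANTUM MIN-$k$CSP asks for a state that minimizes the total violation of a system of $k$-ary constraints. The optimum is the least eigenvalue of their sum. Diagonal constraints give classical minimum constraint satisfaction, which includes Nearest Codeword. Distinguishing optimum zero from an inverse polynomial optimum is the Quantum $k$-SAT problem of [Br06]. It is $\mathrm{QMA}_1$-hard for $k\ge3$ [GN13].

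Bazgan, Fernandez de la Vega and Karpinski [BFK00] showed that Nearest Codeword has a polynomial time approximation scheme (PTAS) when every variable occurs in a constant fraction of the possible equations; see also [BFK03]. The difficulty lies in instances of small value, where the additive error $\varepsilon n^k$ of [AKK95] gives no ratio. Karpinski and Schudy [KS09] extended the result to all *fragile* constraints, which are those violated by any change of one variable in a satisfying assignment.

For general dense quantum instances, only the additive part of this theory has been available. Gharibian and Kempe [GK12] optimized over product states with error $\varepsilon n^k$. They treated maximization, and explicitly left the quantum analogue of MIN-CSP for future work. Brandão and Harrow [BH13] obtained the same error for the true optimum. Faster algorithms and smaller samples are given in [Be23] and [BW26], still on the scale $n^k$. The satisfiability tester of [MSV23] also works on that scale. Entangled trial states are used in [WJK26] for one particular dense model, bipartite Quantum Max-Cut on expanders.

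We prove the following results. Throughout, the arity $k$, the local dimension $d$ and the density are fixed.

* On dense fragile instances, a randomized classical algorithm finds a state of energy at most $(1+\varepsilon)\mathrm{opt}+\zeta$. For fixed $\varepsilon$, its time is polynomial in the input size and $1/\zeta$ (Theorem 2). The constraints need not commute, and no spectral gap, symmetry or guiding state is assumed.
* For fixed $L$, a dense fragile instance has only polynomially many eigenvalues below $Ln^{k-1}$. If the optimum lies in that range, the factor $1+\varepsilon$ can be dropped (Theorem 1). In particular, dense fragile Quantum $k$-SAT with its usual promise is in BPP.
* Consider a finite language whose constraints may be weighted and conjugated by one-particle unitaries. Its dense instances have such a scheme if all constraints are fragile, or if all are sums of one-particle operators. In every other case some ratio $1+\varepsilon$ is NP-hard at some positive density (Theorem 3).

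To our knowledge, this is the first relative error scheme for a general class of dense Hamiltonians that covers optima from order $n^k$ down to any inverse polynomial. We do not know whether the term $\zeta$ can be removed. Product states cannot achieve the guarantee (Section 2), and our algorithm outputs a superposition of polynomially many of them.

We take from [BFK00] the division into large and small values and the greedy use of a sample. Repeated greedy refinement appears in [KS09]; here the sampling is repeated on $\log n$ scales. Writing an evolution as an average of random product states is an idea from computational physics [CCD01], for which we prove a variance bound. The main step, Lemma 6, extracts an inverse polynomial overlap with a product state from fragility. It combines a weighted energy estimate of Agmon's type with product tilts that reduce covariances, in the spirit of [E20].

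Section 2 contains the definitions and some limits on what can be expected. Section 3 describes the algorithms, Section 4 analyses them, and Section 5 gives the classification.

## 2 Preliminaries

Fix $k,d\ge2$. There is a set $V=\{1,\dots,n\}$ of *sites*, each carrying a copy of $\mathbb C^d$. We put $\Delta=n^{k-1}$. A *state* is a unit vector, $[\alpha]$ is the projector onto the state $\alpha$, and $\|\cdot\|_F$ is the Frobenius norm.

**QUANTUM MIN-$k$CSP**

*Input:* $H=\sum_e h_e$, where $e$ ranges over the $k$-subsets of $V$, and $0\le h_e\le I$ acts on the sites of $e$.

*Output:* A state $\psi$ minimizing the energy $E(\psi)=\langle\psi|H|\psi\rangle$.

We write $\mathrm{opt}$ for the minimum, and $\mathrm{opt}_p$ for the minimum over product states $\varphi=\bigotimes_v\varphi_v$. For $f\subseteq V$ let $\varphi_f=\bigotimes_{v\in f}\varphi_v$. The distance $D$ between product states is given by

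$$D(\sigma,\varphi)^2=\sum_v\|[\sigma_v]-[\varphi_v]\|_F^2=\sum_v2\left(1-|\langle\sigma_v|\varphi_v\rangle|^2\right)\le2n .$$

**Approximability.** An *approximation scheme* is a randomized classical algorithm with the following property. For fixed $\varepsilon>0$ and given $\zeta\in(0,1]$, it runs in time polynomial in the input size and $1/\zeta$. With probability at least $2/3$ it returns a state of energy at most $(1+\varepsilon)\mathrm{opt}+\zeta$, written as a linear combination of product states.

The energy of such a combination can be computed in polynomial time. For unweighted classical instances, taking $\zeta=\varepsilon<1$ and rounding by conditional expectations gives an ordinary PTAS.

**Fragility.** Call two product states of $k$ sites *adjacent* if they are orthogonal at one site and equal at all the others. A constraint $h$ is *$\gamma$-fragile* if

$$\langle\alpha|h|\alpha\rangle+\langle\alpha'|h|\alpha'\rangle\ge\gamma\qquad\text{for all adjacent }\alpha,\alpha' .$$

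It is *fragile* if this holds for some $\gamma>0$. By compactness, this says that its kernel contains no adjacent pair.

Classical fragile constraints, such as parity checks, are 1-fragile. The projector onto any entangled state of two qubits is fragile. More generally, almost every constraint of rank $r$ is fragile when $2r>(k-1)(d-1)+2(d-2)$. Indeed, the right side is the dimension of the family of planes spanned by adjacent pairs, and containing a given plane imposes $2r$ conditions on the kernel. For qubits the condition is $r\ge k/2$.

**Density.** For a product $\rho=\bigotimes_u\rho_u$ of density matrices, put $E(\rho)=\operatorname{tr}(H\rho)$ and define the *field* at $v$ by

$$b_v(\rho)=\frac1\Delta\sum_{e\ni v}\operatorname{tr}_{e\setminus v}\left(h_e\,\rho_{e\setminus v}\right).$$

This is a positive semidefinite $d\times d$ matrix, and

$$\sum_v\operatorname{tr}\left(b_v(\rho)\rho_v\right)=kE(\rho)/\Delta. \tag{1}$$

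For $0<\delta\le1$, an instance is *$\delta$-dense fragile* if

$$\operatorname{tr}\left(b_v(\rho)\Pi\right)\ge\delta\quad\text{for all }v,\text{ all products }\rho,\text{ and all projectors }\Pi\text{ of rank }2. \tag{2}$$

Equivalently, the two least eigenvalues of every field sum to at least $\delta$. By linearity it suffices to check pure $\rho$. Thus (2) holds whenever each site lies in at least $(\delta/\gamma)\Delta$ constraints that are $\gamma$-fragile. The other constraints may be arbitrary.

We now give three observations which explain the form of our results.

*The exact problem remains hard.* Replace every $h_e$, including those equal to zero, by $(I+h_e)/2$. The new instance is dense fragile, and its optimum is a known affine function of the old one. Hence inverse polynomial additive accuracy is QMA-hard on dense fragile instances, by [KKR06].

*Fragility alone is not enough.* In an instance of Quantum 3-SAT, encode each qubit in the span of $|0000\rangle+|1111\rangle$ and $|0011\rangle+|1100\rangle$. This plane contains no product state. Replace each constraint by the projector whose kernel is the encoded kernel. These 12-ary constraints are fragile. The new Hamiltonian agrees with the old one on the code space, and is at least 1 on its orthogonal complement, provided that every qubit occurs in a constraint. So fragile Quantum 12-SAT is $\mathrm{QMA}_1$-hard.

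*Product states are not enough.* Let $k=d=2$ and $\eta=1/n$. Let $\alpha_\pm$ be the states proportional to $|1\rangle\mp\eta|0\rangle$, and let $\psi^-=(|01\rangle-|10\rangle)/\sqrt2$. On every pair of sites put the $\frac16$-fragile constraint

$$\tfrac13\left([\psi^-]+[\alpha_+\otimes\alpha_+]+[\alpha_-\otimes\alpha_-]\right).$$

Measure distances between qubit states by the sine of their angle. The states $\alpha_+^\perp$ and $\alpha_-^\perp$ are at distance at least $\eta$. So any $\varphi_u$ is at distance at least $\eta/2$ from one of them. Any $\varphi_v$ is then at distance at least $\eta/4$ from that same state or from $\varphi_u$. Each pair therefore costs $\Omega(\eta^4)$, and $\mathrm{opt}_p=\Omega(n^{-2})$.

Now take the symmetric vector with amplitude $1$ on $0^n$, amplitude $-\eta^2$ on each string of weight two, and amplitude $0$ elsewhere. Each pair costs at most $4n\eta^6+n^2\eta^8$. Hence $\mathrm{opt}=O(n^{-3})$.

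## 3 Dense fragile QUANTUM MIN-$k$CSP has an approximation scheme

Let $H$ be $\delta$-dense fragile. We may assume that $n$ exceeds any given constant, since bounded instances can be diagonalized. The scheme returns the better of the outputs of two algorithms. Algorithm A handles instances of value $\Omega(n^k)$, and Algorithm B handles all the others.

### 3.1 Algorithm A

Theorem 10 of [GK12] states the following. For fixed $\varepsilon'>0$ and terms between $0$ and $I$, one can find in polynomial time a product of density matrices whose energy is within $\varepsilon'n^k$ of the maximum over such products.

Algorithm A applies this to the terms $I-h_e$. It then makes the factors pure one at a time, which by multilinearity can be done without raising $E$. The result is a product state of energy at most $\mathrm{opt}_p+\varepsilon'n^k$.

### 3.2 Algorithm B

The algorithm uses two random operations on product states.

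**A greedy round at radius $r$.** Fix a constant $0<\beta\le\delta/8$, and let $s=\lceil16kd^k/\beta^2\rceil$. Consider the Hermitian operators on $k-1$ sites of Frobenius norm at most $2\sqrt{sk}$. Let $\mathcal N$ be a fixed finite net of mesh $\beta/(2d^{k/2})$ in this ball. For a $(k-1)$-set $f$ and an operator $X$ on $f$, put

$$\Lambda_v(f,X)=\frac1\Delta\binom n{k-1}\operatorname{tr}_f\left(h_{f\cup v}X\right)\quad\text{if }v\notin f,\qquad \Lambda_v(f,X)=0\quad\text{if }v\in f.$$

Given a product state $\sigma$, choose $(k-1)$-sets $f_1,\dots,f_s$ and elements $G_1,\dots,G_s\in\mathcal N$, uniformly and independently. Compute

$$\hat b_v=b_v(\sigma)+\frac1s\sum_{i=1}^s\Lambda_v\left(f_i,\frac r{\sqrt n}G_i\right).$$

Then replace every $\sigma_v$ by an eigenvector of $\hat b_v$ for its least eigenvalue.

**A jump.** Given a product state $\varphi$, expand

$$H\varphi=E(\varphi)\varphi+\sum_{1\le|J|\le k}A_J\otimes\varphi_{V\setminus J},\qquad A_J\in\bigotimes_{v\in J}\varphi_v^\perp .$$

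Put $q=(d-1)n$. Choose vectors $g_v\in\varphi_v^\perp$ whose coordinates in orthonormal bases are independent and uniform in $\{\pm q^{-1/2}\}$. Define

$$w_v=\sum_{J:\ \max J=v}q^{|J|-1}\Big(\bigotimes_{u\in J\setminus v}\langle g_u|\Big)A_J\ \in\varphi_v^\perp,\qquad |w|^2=\sum_v\|w_v\|^2 .$$

Choose a uniformly random $(n+1)$-st root of unity $\omega$, and set

$$Z=\bar\omega\,|w|\bigotimes_v\left(\varphi_v+g_v+\omega\,\frac{w_v}{|w|}\right).$$

The jump replaces $\varphi$ by the product state $Z/\|Z\|$. If $w=0$, we set $Z=0$ and keep $\varphi$.

**Algorithm B**

*Input:* A $\delta$-dense fragile instance $H$ and an integer $m$.

**1.** Generate $m$ product states independently. Each starts as $|0\cdots0\rangle$ and passes through three stages.

> **1.1** Choose $\ell\in\{0,\dots,\lceil\log_2n\rceil\}$ uniformly. For $i=0,\dots,\ell$, perform a greedy round at radius $r_i=(2n/2^i)^{1/2}$.
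>
> **1.2** Toss a fair coin until it shows tails. After each head, reset a random site to a random standard basis vector.
>
> **1.3** Toss a fair coin until it shows tails. After each head, perform a jump.

**2.** Compute all inner products of these states, and all matrix elements of $H$ between them.

**3.** Solve the resulting generalized eigenvalue problem, and output a state of least energy in their span.

The expected time is polynomial in $n$ and $m$. We abort a run that exceeds 100 times this polynomial bound. We analyse the algorithm in exact arithmetic, and treat rounding at the end of Section 4.

## 4 Proof of correctness

Let $L\ge1$ be a constant. Implied constants may depend on $k,d,\delta,\beta$ and $L$. We begin with a sampling lemma for the fields.

**Lemma 1** *Let $\sigma,\varphi$ be product states with $D(\sigma,\varphi)\le r$. With probability at least $\frac12|\mathcal N|^{-s}$, a greedy round at radius $r$ from $\sigma$ satisfies*

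$$\sum_v\|\hat b_v-b_v(\varphi)\|_F^2\le\beta^2r^2 .$$

**Proof:** Put $X_f=[\varphi_f]-[\sigma_f]$. For uniformly random $f$ we have $\mathbb E\,\Lambda_v(f,X_f)=b_v(\varphi)-b_v(\sigma)$. Also

$$\|X_f\|_F^2=2\Big(1-\prod_{u\in f}|\langle\sigma_u|\varphi_u\rangle|^2\Big)\le\sum_{u\in f}\|[\sigma_u]-[\varphi_u]\|_F^2 ,$$

so $\mathbb E\|X_f\|_F^2\le kr^2/n$. By Cauchy–Schwarz, $\|\Lambda_v(f,X)\|_F\le d^{k/2}\|X\|_F$.

Suppose first that $X_{f_i}$ were used in place of $rG_i/\sqrt n$. The expected sum of squared errors would be at most $kd^kr^2/s\le\beta^2r^2/16$. By Markov's inequality, with probability at least $1/2$ this sum is at most $\beta^2r^2/4$ and also $\sum_i\|X_{f_i}\|_F^2\le4skr^2/n$.

In that event each $\sqrt nX_{f_i}/r$ lies in the ball covered by $\mathcal N$. With probability at least $|\mathcal N|^{-s}$, every $G_i$ is a nearest net point. This changes each $\hat b_v$ by at most $\beta r/(2\sqrt n)$, and the triangle inequality finishes the proof. □

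**Lemma 2** *Let $\varphi$ be a product state with $E(\varphi)=t\Delta$. With probability at least $n^{-O(1)}$, the state $\sigma$ produced by stage 1.1 satisfies both of the following.*

*(i) $D(\sigma,\varphi)^2\le32k(t+1)/\delta$.*

*(ii) If $E(\varphi)=\mathrm{opt}_p$, then $E(\sigma)\le\mathrm{opt}_p+C_0\left(\beta(t+1)+t^2/n\right)\Delta$, where $C_0$ depends only on $k,d,\delta$.*

**Proof:** Write $b_v=b_v(\varphi)$ and $a_v=\langle\varphi_v|b_v|\varphi_v\rangle$. By (1), $\sum_va_v=kt$. Consider a round at radius $r$ in which the event of Lemma 1 occurs. Let $\sigma$ be its result, and put

$$u_v=\|\hat b_v-b_v\|_F,\qquad x_v=\|[\sigma_v]-[\varphi_v]\|_F .$$

Since $\sigma_v$ minimizes the form $\hat b_v$,

$$\operatorname{tr}\big(b_v([\sigma_v]-[\varphi_v])\big)\le u_vx_v. \tag{3}$$

On a plane containing $\sigma_v$ and $\varphi_v$, the operator $[\sigma_v]+[\varphi_v]$ has eigenvalues $1\pm|\langle\sigma_v|\varphi_v\rangle|$. Both are at least $x_v^2/4$. So (2) and (3) give

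$$\delta x_v^2/4\le2a_v+u_vx_v\le2a_v+\delta x_v^2/8+2u_v^2/\delta .$$

Summing over $v$ and using $\beta\le\delta/8$, we obtain

$$D(\sigma,\varphi)^2\le16kt/\delta+r^2/4. \tag{4}$$

Let $\ell$ be the first index with $r_\ell^2<64k(t+1)/\delta$. Then $\ell\le\lceil\log_2n\rceil$. The initial state is within distance $r_0$ of $\varphi$. By (4), a successful round $i<\ell$ ends within distance $r_{i+1}$. Thus, with probability $n^{-O(1)}$, this $\ell$ is chosen and all the rounds succeed. Inequality (4) for the last round gives (i).

For (ii) we use the last round, in which $\sum_vu_v^2\le64k\beta^2(t+1)/\delta$. In the rest of this proof, constants depend only on $k,d,\delta$. Expand $E(\sigma)$ multilinearly in the differences $[\sigma_v]-[\varphi_v]$. By (3),

$$E(\sigma)-E(\varphi)\le\Delta\sum_vu_vx_v+O\Big(n^{k-2}\big(\textstyle\sum_vx_v\big)^2\Big).$$

By Cauchy–Schwarz and (i), the first term is $O(\beta(t+1)\Delta)$.

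Since $\varphi$ is an optimal product state, $\varphi_v$ is an eigenvector of $b_v$ for its least eigenvalue $a_v$. If $a_v\le\delta/4$, then by (2) the next eigenvalue exceeds $a_v$ by at least $\delta/2$. The left side of (3) is then at least $\delta x_v^2/4$, so $x_v\le4u_v/\delta$. At most $4kt/\delta$ sites have $a_v>\delta/4$. Hence $\sum_vx_v=O\big(t+\beta\sqrt{n(t+1)}\big)$, and (ii) follows. □

The next three lemmas concern jumps, and do not use (2). Put $\kappa=55d^{k-1}$.

**Lemma 3** *The vector $Z$ of a jump from $\varphi$ satisfies*

$$\mathbb EZ=(H-E(\varphi))\varphi,\qquad \mathbb E\|Z\|^2\le\kappa\Delta E(\varphi).$$

**Proof:** Averaging over $\omega$ selects the term of degree one in the tensor product. This gives

$$\sum_vw_v\otimes\bigotimes_{u\ne v}(\varphi_u+g_u).$$

We have $\mathbb E(\varphi_u+g_u)=\varphi_u$, and $q\,\mathbb E\,|\varphi_u+g_u\rangle\langle g_u|$ is the projector onto $\varphi_u^\perp$. By independence, the summand $J$ of $w_v$ contributes $A_J\otimes\varphi_{V\setminus J}$ to the mean. This proves the first assertion.

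The vectors $g_v+\omega w_v/|w|$ are orthogonal to $\varphi_v$, and their squared norms sum to at most 4. Hence $\|Z\|^2\le\exp(4)|w|^2\le55|w|^2$. In $\mathbb E|w|^2$ the terms with $J\ne J'$ vanish, because some $g_u$ occurs in them only once. Therefore

$$\mathbb E|w|^2=\sum_Jq^{|J|-1}\|A_J\|^2 .$$

Write $A_J=\sum_{e\supseteq J}A_{J,e}$, where $A_{J,e}$ comes from $h_e\varphi$. Then $\|A_J\|^2\le n^{k-|J|}\sum_e\|A_{J,e}\|^2$. Moreover,

$$\sum_J\|A_{J,e}\|^2\le\|h_e\varphi\|^2\le\langle\varphi|h_e|\varphi\rangle ,$$

since $0\le h_e\le I$. Thus $\mathbb E|w|^2\le d^{k-1}\Delta E(\varphi)$. □

**Lemma 4** *Let $\psi\neq0$, and let $\varphi$ maximize $|\langle\psi|\varphi\rangle|$ among product states, with $\mu=\langle\psi|\varphi\rangle>0$. If $\theta\ge0$ and $\operatorname{Re}\langle\psi|H|\varphi\rangle\le\theta\mu$, then $\sqrt{E(\varphi)}\le\sqrt\theta+\sqrt{\kappa\Delta}$. In particular,*

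$$\sqrt{\mathrm{opt}_p}\le\sqrt{\mathrm{opt}}+\sqrt{\kappa\Delta}. \tag{5}$$

**Proof:** We argue as for Gershgorin's theorem. The vector $Z$ is a multiple of a product state, so $|\langle\psi|Z\rangle|\le\mu\|Z\|$. By Lemma 3,

$$\theta\mu\ge E(\varphi)\mu+\operatorname{Re}\mathbb E\langle\psi|Z\rangle\ge\mu\left(E(\varphi)-\sqrt{\kappa\Delta E(\varphi)}\right).$$

This implies the first assertion. For (5), let $\psi$ be an optimal state and $\theta=\mathrm{opt}$. □

**Lemma 5** *Let $\varphi^*$ be the result of applying stage 1.3 to a product state $\varphi$. For every vector $\xi$ and every $\tau\ge0$,*

$$|\langle\xi|\exp(-\tau H)|\varphi\rangle|^2\le2\exp(\kappa\Delta\tau)\ \mathbb E|\langle\xi|\varphi^*\rangle|^2 .$$

**Proof:** Let $\varphi^0=\varphi,\varphi^1,\dots$ be obtained by successive jumps. Put $E_i=E(\varphi^i)$, and let $z_i$ be the value of $\|Z\|$ in the jump from $\varphi^i$. Duhamel's formula and Lemma 3 give

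$$\exp(-\tau H)\varphi^0=\exp(-\tau E_0)\varphi^0-\int_0^\tau\exp(-tE_0)\exp(-(\tau-t)H)\,\mathbb E[z_0\varphi^1]\,dt .$$

Iterate this identity. After $j$ iterations the remainder has norm at most $(\tau\sqrt{\kappa\Delta n^k})^j/j!$, which tends to zero. Thus $\exp(-\tau H)\varphi=\sum_{j\ge0}\mathbb E[c_j\varphi^j]$, where

$$c_j=(-1)^jz_0\cdots z_{j-1}\int\exp\Big(-\sum_{i=0}^jt_iE_i\Big)\,dt_0\cdots dt_{j-1}.$$

The integral is over $t_0,\dots,t_j\ge0$ with sum $\tau$, a region of volume $\tau^j/j!$.

Apply Cauchy–Schwarz, drop $t_jE_j$, and extend each integration to $[0,\infty)$. This gives

$$c_j^2\le\frac{\tau^j}{j!}\prod_{i<j}\frac{z_i^2}{2E_i}.$$

If $E_i=0$, then $z_i=0$ and we read the factor as zero. By Lemma 3, each factor has conditional expectation at most $\kappa\Delta/2$ given the preceding jumps. So $\mathbb Ec_j^2\le(\kappa\Delta\tau/2)^j/j!$. Another application of Cauchy–Schwarz gives

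$$|\langle\xi|\exp(-\tau H)|\varphi\rangle|^2\le\Big(\sum_j2^{j+1}\mathbb Ec_j^2\Big)\Big(\sum_j2^{-j-1}\mathbb E|\langle\xi|\varphi^j\rangle|^2\Big).$$

The first factor is at most $2\exp(\kappa\Delta\tau)$, and the second equals $\mathbb E|\langle\xi|\varphi^*\rangle|^2$. □

A general state has exponentially small overlap with every product state. The next lemma shows that at low energy, condition (2) limits the loss to a polynomial.

**Lemma 6** *Let $\theta=2L\Delta$. There is a constant $C_1>0$ with the following property. Let $\xi$ be a state, put $\xi_\tau=\exp(\tau(\theta-H))\xi$, and suppose that $\|\xi_T\|\ge n^{C_1}$ for some $T>0$. Then $|\langle\xi_\tau|\varphi\rangle|>1$ for some $\tau\in[0,T]$ and some product state $\varphi$.*

**Proof:** For $0<p\le1/2$ define

$$F(p)=\max\ \langle\xi_\tau|M|\xi_\tau\rangle,\qquad M=\bigotimes_vM_v,\quad M_v=\frac{I+pY_v}{1+p}.$$

The maximum is over $\tau\in[0,T]$ and Hermitian $Y_v$ with $\|Y_v\|_F\le1$. Note that $0<M\le I$. Taking all $Y_v=0$ shows that $F(1/n)\ge n^{2C_1}/3$. We will show that doubling a small $p$ costs only a constant factor. No implied constant below depends on $C_1$.

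Suppose that $F(p)>1$, and fix a maximizer. Let $\chi=M^{1/2}\xi_\tau/\sqrt{F(p)}$. We write $\langle\cdot\rangle$ for expectations in the state $\chi$, and $\rho_v$ for its marginal at $v$.

As a function of $Y_v$, the objective is $\operatorname{tr}(B_vM_v)$ for a nonzero $B_v\ge0$. Hence $Y_v=B_v/\|B_v\|_F$, and $\rho_v$ is proportional to $Y_v+pY_v^2$. Let $\varphi_v$ be a top eigenvector of $Y_v$, and therefore of $\rho_v$. Put

$$\nu_v=1-\langle\varphi_v|\rho_v|\varphi_v\rangle,\qquad\nu_f=\sum_{v\in f}\nu_v,\qquad N=\nu_V .$$

The union bound gives $\|(I-[\varphi_f])\chi\|^2\le\nu_f$.

Let $y_1\ge\dots\ge y_d\ge0$ be the eigenvalues of $Y_v$. Their sum is at least 1, and $\operatorname{tr}(Y_v+pY_v^2)\le2d$. So $1-y_1\le\sum_{i\ge2}y_i\le2d\nu_v$, and

$$1-\langle Y_v\rangle\le(1-y_1)+\nu_v\le3d\nu_v. \tag{6}$$

*Step 1: fluctuations.* We claim that if $X_v$ are Hermitian one-site operators with $\langle X_v\rangle=0$, then

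$$\Big\|\sum_vX_v\chi\Big\|^2\le\frac5p\sum_v\|X_v\|_F^2. \tag{7}$$

Put $K_v=(I+pY_v)^{1/2}X_v(I+pY_v)^{1/2}$. Then $\operatorname{tr}(Y_vK_v)=0$ and $\|K_v\|_F\le2\|X_v\|_F$. For real $t$ we may therefore replace every $Y_v$ by $(Y_v+tK_v)/(1+t^2\|K_v\|_F^2)^{1/2}$. This multiplies the objective by

$$\Big\langle\bigotimes_v\Big(I+tpX_v-\frac{t^2p}2\|K_v\|_F^2\,Y_v(I+pY_v)^{-1}+o(t^2)\Big)\Big\rangle .$$

The coefficient of $t$ vanishes, so by maximality the coefficient of $t^2$ is not positive. Hence

$$2\sum_{u<v}\langle X_uX_v\rangle\le\frac1p\sum_v\|K_v\|_F^2 .$$

Adding the terms $\langle X_v^2\rangle\le\|X_v\|_F^2$ proves (7).

*Step 2: the product of the marginals.* Let $\rho=\bigotimes_v\rho_v$. We claim that

$$E(\rho)\le\langle H\rangle+O\big(\Delta\sqrt{N/p}\big). \tag{8}$$

Fix a basis of the Hermitian $d\times d$ matrices. For $e=\{v_1<\dots<v_k\}$, expand $h_e$ into products $O_1\cdots O_k$ of basis elements, where $O_i$ acts on $v_i$. The coefficients are real and bounded. For each product,

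$$\langle O_1\cdots O_k\rangle-\prod_i\langle O_i\rangle=\sum_{i=2}^k\big\langle O_1\cdots O_{i-1}(O_i-\langle O_i\rangle)\big\rangle\prod_{j>i}\langle O_j\rangle .$$

Fix the basis elements, the index $i$ and the set $f=e\setminus v_i$, and sum over $v_i$. The result has the form $\langle RX\rangle$. Here $R$ is a bounded Hermitian operator on $f$, and $X=\sum_{v\notin f}X_v$ with $\langle X_v\rangle=0$ and $\|X_v\|_F=O(1)$.

As $\langle X\rangle=0$, we may subtract a scalar from $R$ so that $[\varphi_f]R[\varphi_f]=0$. With $Q=I-[\varphi_f]$, we then have $R=QR+[\varphi_f]RQ$. Since $X$ commutes with all operators on $f$, inequality (7) gives

$$|\langle RX\rangle|\le2\|R\|\,\|Q\chi\|\,\|X\chi\|=O\big(\sqrt{\nu_f\,n/p}\big).$$

Finally, $\sum_f\sqrt{\nu_f}\le(n^{k-1}\cdot n^{k-2}N)^{1/2}$. This proves (8).

*Step 3: the energy of $\chi$.* At $\tau=0$ the objective is at most 1. So our maximizer has $\tau>0$, and the derivative in $\tau$ is nonnegative there. This means that

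$$\operatorname{Re}\langle M^{1/2}HM^{-1/2}\rangle\le\theta .$$

We have $M^{1/2}h_eM^{-1/2}=Sh_eS^{-1}$, where $S$ is the multiple of $\bigotimes_{v\in e}M_v^{1/2}$ that fixes $\varphi_e$. The operators $S^{\pm1}-I$ have norm $O(p)$ and annihilate $\varphi_e$. So the vectors $(S^{\pm1}-I)\chi$ have norm at most some $y=O(p\sqrt{\nu_e})$. With $x=\|h_e^{1/2}\chi\|$, we obtain

$$\operatorname{Re}\langle Sh_eS^{-1}\rangle\ge x^2-2xy-y^2\ge x^2/2-3y^2 .$$

Summing over $e$ and using $\sum_e\nu_e\le\Delta N$ gives

$$\langle H\rangle\le2\theta+O(p^2\Delta N). \tag{9}$$

*Step 4: fragility.* By (2), the second least eigenvalue of $b_v(\rho)$ is at least $\delta/2$. No state has weight more than $1-\nu_v$ in $\rho_v$. Thus $\operatorname{tr}(b_v(\rho)\rho_v)\ge\delta\nu_v/2$. Together with (1), (8) and (9), this gives

$$N=O\big(1+p^2N+\sqrt{N/p}\big).$$

Hence there is a constant $p_0\in(0,1/4]$ such that $N=O(1/p)$ whenever $p\le p_0$.

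*Step 5: doubling.* Let $p\le p_0$. Keep $\tau$ and the $Y_v$, and replace $p$ by $2p$. On an eigenvector of $Y_v$ with eigenvalue $y\in[0,1]$, the operator $M_v$ is multiplied by

$$1-\frac{p(1-y)}{(1+2p)(1+py)}\ge\exp(-2p(1-y)).$$

By Jensen's inequality, (6) and Step 4,

$$F(2p)\ge F(p)\exp(-6dpN)\ge cF(p)$$

for a constant $c>0$.

Start at $p=1/n$ and double until $p_0/2<p\le p_0$. If $C_1$ is large enough, induction shows that $F\ge n^{2C_1-O(1)}>1$ at all these values. At the last one, $N=O(1)$.

Expand the corresponding $\chi$ in a product eigenbasis of the $Y_v$ that contains $\bigotimes_v\varphi_v$. The expected number of factors different from $\varphi_v$ is $N$. So at least half of the squared norm lies on the $n^{O(1)}$ basis states with at most $2N$ such factors. One of them, say $\varphi'$, has $|\langle\chi|\varphi'\rangle|^2\ge n^{-O(1)}$. It is an eigenvector of $M\le I$, and therefore

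$$|\langle\xi_\tau|\varphi'\rangle|^2\ge F(p)\,|\langle\chi|\varphi'\rangle|^2\ge n^{2C_1-O(1)}>1$$

for large enough $C_1$. □

Let $P$ be the spectral projector of $H$ for the interval $[0,L\Delta]$. Let $W=\mathbb E\,|\varphi^*\rangle\langle\varphi^*|$, where $\varphi^*$ is one state generated by step 1 of Algorithm B.

**Lemma 7** *There is a constant $C_2$ such that, for every $0<\eta\le1/2$ and every state $\xi$ with $\|P\xi\|\ge\eta$,*

$$\langle\xi|W|\xi\rangle\ge(\eta/n)^{C_2}.$$

**Proof:** Use the notation of Lemma 6, with $T=\ln(n^{C_1}/\eta)/(L\Delta)$. Then $\|\xi_T\|\ge\eta\exp(L\Delta T)=n^{C_1}$.

Choose $\tau\in[0,T]$ and a product state $\varphi$ that maximize $|\langle\xi_\tau|\varphi\rangle|$, with $\mu=\langle\xi_\tau|\varphi\rangle>0$. Lemma 6 gives $\mu>1$, so $\tau>0$. The derivative in $\tau$ is thus nonnegative, that is, $\operatorname{Re}\langle\xi_\tau|H|\varphi\rangle\le\theta\mu$. By Lemma 4, $E(\varphi)=O(\Delta)$. By Lemma 2(i), with probability $n^{-O(1)}$ stage 1.1 produces a state $\sigma$ with $D(\sigma,\varphi)^2\le K$, where $K$ is a constant.

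Fix such a $\sigma$, with phases chosen so that $\langle\sigma_v|\varphi_v\rangle\ge0$. Put $y_v=\varphi_v-\sigma_v$. Then $\sum_v\|y_v\|^2\le K$, and for complex $z$,

$$\|\sigma_v+zy_v\|^2=1+(|z|^2-\operatorname{Re}z)\|y_v\|^2 .$$

The polynomial $z\mapsto\langle\xi_\tau|\bigotimes_v(\sigma_v+zy_v)\rangle$ equals $\mu$ at $z=1$. By the maximality of $\mu$, its modulus on $|z|=2$ is at most $\mu\exp(3K)$. So its $j$-th coefficient has modulus at most $2^{-j}\mu\exp(3K)$. For a suitable constant $j_0$, it follows that

$$\Big|\sum_{|J|\le j_0}\langle\xi_\tau|\,y_J\otimes\sigma_{V\setminus J}\rangle\Big|\ge\mu/2 .$$

Expand each $y_v$ in the standard basis. The sum then has $n^{O(1)}$ terms with bounded coefficients. Hence some $\sigma'$, obtained from $\sigma$ by resetting at most $j_0$ sites to standard basis vectors, has $|\langle\xi_\tau|\sigma'\rangle|\ge n^{-O(1)}$. Stage 1.2 produces this $\sigma'$ with probability $n^{-O(1)}$.

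Now $|\langle\xi|\exp(-\tau H)|\sigma'\rangle|\ge n^{-O(1)}\exp(-\theta T)$. Applying Lemma 5 to $\sigma'$, we conclude that

$$\langle\xi|W|\xi\rangle\ge n^{-O(1)}\exp(-(2\theta+\kappa\Delta)T)\ge(\eta/n)^{O(1)} .\qquad\square$$

We can now prove the two main theorems.

**Theorem 1** *Fix $k,d,\delta$ and $L$, and let $H$ be $\delta$-dense fragile.*

*(i) $H$ has at most $n^{O(1)}$ eigenvalues in $[0,Ln^{k-1}]$, counted with multiplicity.*

*(ii) Let $\mathrm{opt}\le Ln^{k-1}$ and $0<\zeta\le1$. If $m$ is a sufficiently large polynomial in $n/\zeta$, then with probability at least $0.9$ Algorithm B returns a state of energy at most $\mathrm{opt}+\zeta/2$.*

**Proof:** Put $\lambda=(\eta/n)^{C_2}$, and let $Q$ be the spectral projector of $W$ for $[0,\lambda)$. By Lemma 7, every state $\xi$ in the range of $Q$ has $\|P\xi\|<\eta$. Hence $\|QP\|\le\eta$.

For (i), take $\eta=1/2$. Then $I-Q$ is injective on the range of $P$. Since $\operatorname{tr}W=1$, the rank of $I-Q$ is at most $1/\lambda$.

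For (ii), take $\eta=\zeta/(4n^k)$, and let $\psi$ be an optimal state. Then $\|Q\psi\|\le\eta$. There is a vector $y$ in the range of $I-Q$ with

$$Wy=(I-Q)\psi,\qquad\|y\|\le1/\lambda,\qquad\langle y|W|y\rangle\le1/\lambda .$$

Let $\varphi^{(1)},\dots,\varphi^{(m)}$ be the generated states, and put

$$\psi'=\frac1m\sum_{i=1}^m\langle\varphi^{(i)}|y\rangle\,\varphi^{(i)} .$$

This vector has mean $Wy$, and $\mathbb E\|\psi'-Wy\|^2\le1/(\lambda m)$. For $m\ge20/(\lambda\eta^2)$, we therefore have $\|\psi'-\psi\|\le2\eta$ with probability at least $0.95$. In that case $\|\psi'\|\ge1/2$. Since $(H-\mathrm{opt})\psi=0$,

$$\frac{\langle\psi'|H|\psi'\rangle}{\|\psi'\|^2}-\mathrm{opt}\le\frac{n^k\|\psi'-\psi\|^2}{\|\psi'\|^2}\le16\eta^2n^k\le\zeta/2 .$$

The output of step 3 is at least as good as $\psi'/\|\psi'\|$. □

**Theorem 2** *Fix $k,d,\delta$ and $\varepsilon>0$. Given a $\delta$-dense fragile instance of QUANTUM MIN-$k$CSP and $0<\zeta\le1$, a randomized classical algorithm finds, with probability at least $2/3$, a state of energy at most $(1+\varepsilon)\mathrm{opt}+\zeta$. Its running time is polynomial in the input size and $1/\zeta$.*

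**Proof:** We may assume $\varepsilon\le1$. Take $\beta=\min\{\delta/8,\ \varepsilon/(9C_0)\}$ and $\varepsilon'=\beta\varepsilon/3$. Choose $L\ge1$ with $(1+\sqrt{\kappa/L})^2\le1+\varepsilon/3$.

If $\mathrm{opt}\le L\Delta$, Theorem 1 applies. Otherwise (5) gives $\mathrm{opt}_p\le(1+\varepsilon/3)\mathrm{opt}$. It then suffices to find a state of energy at most $(1+\varepsilon/3)\mathrm{opt}_p$. Write $\mathrm{opt}_p=t\Delta$, and note that $t\ge1$.

If $t\ge\beta n$, Algorithm A finds such a state, since $\varepsilon'n^k\le(\varepsilon/3)\mathrm{opt}_p$.

If $t<\beta n$, the error in Lemma 2(ii) is at most $3C_0\beta t\Delta\le(\varepsilon/3)\mathrm{opt}_p$. With probability $1/4$, stages 1.2 and 1.3 both stop at their first toss. So each generated state is good enough with probability $n^{-O(1)}$. For a sufficiently large polynomial $m$, at least one of them is good enough with probability $0.9$. □

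**Precision.** Keep all one-site vectors to $\Theta(n+\log^2(1/\zeta))$ bits, so that rounding errors are smaller than any fixed power of $\zeta/n$.

In a greedy round, rounding amounts to a negligible change of $\hat b_v$. In a jump, it changes $Z$ by a negligible vector, and we may keep the exact $\|Z\|$ in the analysis. This also covers the case where $|w|$ is too small to be resolved. Since $\sum_j\mathbb E|c_j|$ is polynomial in $n/\zeta$ for $\tau\le T$, Lemma 5 acquires only a negligible additive error.

In step 3, add $\zeta\|c\|^2/(16m^2)$ to the numerator of the Rayleigh quotient, where $c$ is the coefficient vector. Maximizing the reciprocal quotient is then a polynomially conditioned eigenvalue problem. The trial vectors in our proofs have norm at least $1/2$ and satisfy $\|c\|\le m$. So this costs at most $\zeta/4$ in energy.

## 5 Extension to arbitrary constraint languages

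Let $\Gamma$ be a finite set of operators $0\le h\le I$ on $k$ sites, with algebraic entries. A *rotation* of $h$ is its conjugate by a product of one-site unitaries. Rotations play the role of negated literals.

A *$\Gamma$-instance* is a sum of rotations of members of $\Gamma$, applied to tuples of distinct sites. The terms carry nonnegative weights that total at most 1 on each $k$-set. The instance is *$\delta$-dense* if the total weight at every site is at least $\delta n^{k-1}$. Call $h$ *additive* if it is a sum of one-site operators.

**Theorem 3** *If all members of $\Gamma$ are fragile, or all are additive, then for every $\delta>0$ the $\delta$-dense $\Gamma$-instances have an approximation scheme. Otherwise there are $\delta,\varepsilon>0$ such that approximating the optimum of $\delta$-dense $\Gamma$-instances within $1+\varepsilon$ is NP-hard, even when the optimum is bounded below by a positive constant.*

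**Proof:** If all members are fragile, they are $\gamma$-fragile for a common $\gamma>0$. Rotations preserve this, so Theorem 2 applies. If all are additive, each site can be optimized separately.

Otherwise $\Gamma$ contains a constraint $h$ that is not additive and a constraint $h'$ that is not fragile. They may coincide.

We first express parity checks with $h$. The Hermitian operators on $k$ sites form a direct sum $\bigoplus_J\mathcal H_J$. Here $\mathcal H_J$ is spanned by the products that are traceless at each site of $J$ and the identity elsewhere. Under rotations, these spaces are irreducible and pairwise nonisomorphic.

Write $h=aI+h_0$ with $a>0$ and $\operatorname{tr}h_0=0$. The span $\mathcal U$ of the rotations of $h_0$ is invariant. Since $h$ is not additive, $\mathcal U$ contains some $\mathcal H_J$ with $j=|J|\ge2$.

The Haar average of the rotations of $h_0$ is zero. So a linear form that is nonnegative on all of them vanishes on $\mathcal U$. It follows that zero is an interior point of their convex hull in $\mathcal U$. Put $S=\operatorname{diag}(1,-1,0,\dots,0)$. For some rational $0<c\le a/2$, both operators

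$$aI\pm c\,S^{\otimes J}$$

are then finite convex combinations of rotations of $h$. The weights and unitaries solve a fixed semialgebraic system, so they can be chosen algebraic.

Take a system of $m$ linear equations mod 2 with exactly $j$ variables per equation, and let $u$ be the least fraction of violated equations. By [H01], there are constants $u_1<u_2$ for which it is NP-hard to distinguish $u\le u_1$ from $u\ge u_2$.

Represent each equation by the operator above with the appropriate sign. Give it weight $1/m$, and let it act on its $j$ variables and on $k-j$ fresh sites. The resulting Hamiltonian is diagonal, and its energy is multilinear in the values of $S$ at the sites. Its minimum is therefore attained with every site in state $|0\rangle$ or $|1\rangle$, and equals $a-c+2cu$. This is at least $a/2$, and the two cases differ by a constant factor.

It remains to make the instance dense. The kernel of $h'$ contains an adjacent pair. After a rotation and a renumbering of positions, this pair is $|00\cdots0\rangle$, $|10\cdots0\rangle$. Add as many new sites as there are old ones. On each set consisting of one old site and $k-1$ new sites, put $h'$ with weight 1 and with the old site first.

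Every site now has weight $\Omega(n^{k-1})$. The added terms are positive semidefinite. They vanish when the new sites are in state $|0\rangle$ and each old site is in state $|0\rangle$ or $|1\rangle$. Hence the optimum is unchanged. □
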